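# Relative-Ordering Facets of the Unrelaxed Directed Acyclic Graph Layering Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Healy and Nikolov showed that relative-ordering inequalities define facets of a relaxed DAG layering polytope, in which nodes may be left unplaced. We prove a facet theorem for the unrelaxed polytope, with every node placed and dummy nodes counted. When at most one layer can exceed the width bound, we obtain a necessary and sufficient condition and a polynomial-time facet test. With two such layers the question is $\mathcal{NP}$-hard. For any number of layers our condition remains necessary, and it is sufficient if the layerings that witness it are narrower than the bound by a logarithmic factor. This factor is optimal up to a constant as a function of the dimension of the polytope, and up to a doubly logarithmic factor as a function of the height.

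## 1 Introduction

Hierarchical drawings of directed graphs are usually produced by the method of Sugiyama et al. [16]. Its first phase, layering, distributes the nodes of a directed acyclic graph (DAG) over horizontal layers so that all edges point downwards. This phase largely determines the dimensions of the drawing. Long edges occupy room in the layers they cross, and finding a narrow layering is $\mathcal{NP}$-hard when this room is counted [3].

Healy and Nikolov introduced a polyhedral approach to the problem [6,7] and built a branch-and-cut algorithm on it [8]. The algorithm uses *relative-ordering* (RO) and *fixed-gap* (FG) inequalities, which exclude positions of two nodes that would make some layer too wide. Their main theorem [8, Theorem 3] states that RO inequalities define facets provided that any two nodes fit in one layer. It concerns a relaxed polytope whose vertices are partial layerings, and its proof uses partial layerings of only one or two nodes. It therefore does not say whether the cut is a facet of the polytope of complete layerings, over which the algorithm optimizes. We shall see that both answers occur under its hypothesis. Later work on exact layering has concentrated on other formulations [9,10], and we know of no facet theorem for RO inequalities on the unrelaxed polytope.

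In this paper we prove such a theorem, for arbitrary node and edge widths. Our condition involves pairs of statements of the form "node $v$ lies in layer $i$ or lower". It asks that each relevant pair be told apart by a feasible layering that satisfies the cut with equality. The condition is always necessary. If $r\ge1$ layers can exceed the width bound $W$, it is sufficient when the witnessing layerings have width at most $W/(1+\lceil\log_2 r\rceil)$. For $r=1$ it is thus an exact characterization. We also show that the loss for large $r$ is close to the least possible.

If no layer can become too wide, the polytope is an order polytope, whose facets are known [15]. A single width constraint resembles a precedence-constrained knapsack [1,2], but its coefficients in the ordering variables have both signs, so the usual monotonicity is lost. The closest tool we know is a theorem of Goemans and Ramakrishnan [5], which reduces submodular minimization over a parity family to minimizations that separate two elements. It offers another route to our algorithm for a single constraint. Our main lemma shows that in this case the affine hull is described by equalities between pairs of coordinates, and it extends, with logarithmic slack, to many constraints.

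Section 2 fixes the notation. Section 3 compares the two polytopes and proves the facet theorem. Section 4 treats the complexity of recognizing facets and the size of the logarithmic factor. Section 5 concludes.

## 2 The Layering Problem

An instance consists of a DAG $G=(V,E)$, rational widths $w_v>0$ for the nodes and $w_e\ge0$ for the edges, a width bound $W$, and a height bound $H$. We assume that no directed path has more than $H$ nodes. Two nodes are *independent* if no directed path joins them.

A *layering* is a map $\ell:V\to\{1,\dots,H\}$ with $\ell(u)>\ell(v)$ for all $(u,v)\in E$. An edge $e=(u,v)$ contributes a dummy node of width $w_e$ to each layer strictly between $\ell(v)$ and $\ell(u)$. We write $\varphi(v)$ and $\rho(v)$ for the least and greatest values of $\ell(v)$ over all layerings.

**Definition 1.** *The width $\mathfrak w_h(\ell)$ of layer $h$ is the total width of its real and dummy nodes. The width of $\ell$ is $\max_h\mathfrak w_h(\ell)$, and $\ell$ is* feasible *if its width is at most $W$.*

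We use ordering variables, as in [9]. An *event* is a pair $(v,i)$ with $v\in V$ and $0\le i\le H$. It is *true* in $\ell$ if $\ell(v)\le i$. Let $y(\ell)$ be the 0/1 vector of true events. Then $y_{v,0}=0$, $y_{v,H}=1$, and

$$\mathfrak w_h=\sum_{v\in V}w_v\,(y_{v,h}-y_{v,h-1})+\sum_{e=(u,v)\in E}w_e\,(y_{v,h-1}-y_{u,h}).\tag{1}$$

For an affine function $f$ of $y$ we abbreviate $f(y(\ell))$ to $f(\ell)$. A layering *separates* two events if exactly one of them is true in it.

Write $\ell\vee\ell'$ and $\ell\wedge\ell'$ for the pointwise maximum and minimum of two layerings. Both are again layerings. Products of vectors are taken coordinatewise.

**Lemma 1.** *For any layerings $\ell,\ell'$,*

$$y(\ell\vee\ell')=y(\ell)\,y(\ell'),\qquad y(\ell\wedge\ell')=y(\ell)+y(\ell')-y(\ell)\,y(\ell').$$

*Hence $f(\ell\vee\ell')+f(\ell\wedge\ell')=f(\ell)+f(\ell')$ for every affine function $f$.*

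*Proof.* The maximum of two numbers is at most $i$ exactly when both are, and the minimum exactly when at least one is. Adding the two identities gives the last statement. ∎

## 3 Facets of the DAG Layering Polytope

### 3.1 The ILP Model and Its Relaxation

A *placement* is a pair $(v,i)$ with $\varphi(v)\le i\le\rho(v)$. The model of [8] has a binary variable $x_{vi}=y_{v,i}-y_{v,i-1}$ for each placement. Its assignment, direction and capacity constraints say precisely that $x$ represents a feasible layering. We omit its symmetry-breaking constraints, as does the facet proof in [8].

Let $P$ be the convex hull of the feasible layerings. We call it the *unrelaxed* polytope, and we describe it by either $x$ or $y$, which are affinely equivalent.

A *pattern* for independent nodes $u,v$ is a set of forbidden values of $\ell(v)-\ell(u)$. The pattern forbidding all values at least $\gamma$ gives the RO inequalities

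$$\sum_{i=\varphi(u)}^{k}x_{ui}+\sum_{i=k+\gamma}^{\rho(v)}x_{vi}\le1,\tag{2}$$

where $(u,k)$ and $(v,k+\gamma)$ are placements. Both RO and FG inequalities have the form

$$\sum_{(z,i)\in K}x_{zi}\le1\tag{3}$$

for a nonempty set $K$ of placements.

The proof in [8] works with *partial layerings*. These are sets of placements, at most one per node, that form a layering of width at most $W$ of the induced subgraph. If any two nodes fit in a layer, then $\{(u,k),(v,k+\gamma)\}$ is a partial layering that violates (2). We therefore read that theorem as referring to the partial layerings that avoid the pattern. With this reading it follows from Padberg's maximal clique argument [12], which we record for comparison.

**Proposition 1.** *Suppose $w_z\le W$ for all $z\in V$. Let $Q$ be the convex hull of the partial layerings that avoid a given list of patterns. An inequality (3) valid for $Q$ defines a facet of $Q$ if and only if every placement outside $K$ forms such a partial layering with some placement in $K$. This holds for (2) if only its own pattern is listed and any two nodes, real or dummy, have total width at most $W$.*

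*Proof.* The polytope $Q$ is full-dimensional, and the family defining it is closed under taking subsets. A placement with no partner in $K$ can be added to $K$, so in that case (3) is not a facet. Otherwise the singletons in $K$, together with one pair for each other placement, form a basis satisfying (3) with equality.

For (2), pair $(u,i)$, $i>k$, with $(v,k+\gamma)$, and pair $(v,i)$, $i<k+\gamma$, with $(u,k)$. Let $z\ne u,v$. If $(u,z)\notin E$, pair $(z,i)$ with $(u,\varphi(u))$. If $(u,z)\in E$, then $(z,v)\notin E$ by independence, and we pair $(z,i)$ with $(v,\rho(v))$. In each case any induced edge points downwards. ∎

### 3.2 A Facet Criterion for the Unrelaxed Polytope

We first show that the hypothesis of [8] does not settle the question for $P$.

*Example 1.* Take sources $u,u',u''$, sinks $v,v',v''$, and all edges from sources to sinks except $(u,v)$. Let all widths be 1 and let $H=3$.

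If layer 2 contains both a source and a sink, they are $u$ and $v$, and the layer has width 6. Thus the RO inequality $x_{u2}+x_{v2}\le1$ is valid for $W\le5$.

Let $B_m$ place the sinks in layer $m$ and the sources in layer $m+1$. Raising a set $J$ of sources in $B_1$ gives layer 2 the width $3+2|J|$, less one if $u\in J$. Lowering sinks in $B_2$ is symmetric.

For $W=5$, the layerings $B_1$, $B_2$ and the four obtained by moving one of $u',u'',v',v''$ are affinely independent and satisfy the inequality with equality. Here $\dim P=6$, so the inequality defines a facet. For $W=4$, only $B_1$, $B_2$ and the two layerings obtained by moving $u$ or $v$ remain. Now $P$ is a tetrahedron, and the inequality defines only an edge.

In ordering variables, (2) reads

$$y_a\le y_b,\tag{4}$$

with $a=(u,k)$ and $b=(v,k+\gamma-1)$. We allow any two events $a,b$, which also covers the direction and nonnegativity constraints. Let $\sigma=y_b-y_a$. A layering is *tight* if $\sigma=0$.

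**Definition 2.** *A pair of events $c,d$ is* essential *for (4) if there is no constant $\varepsilon$ such that $y_c-y_d=\varepsilon\sigma$ on all feasible layerings.*

In particular, the pair $a,b$ is not essential, and neither is a pair that no feasible layering separates.

Let $\mathcal L$ be the set of layerings that satisfy a given list of inequalities of the form (4), each valid for $P$. The list may hold cuts found earlier, and it is empty in our examples. The set $\mathcal L$ is closed under $\vee$ and $\wedge$.

Layer $h$ is *critical* if $\mathfrak w_h(\ell)>W$ for some $\ell\in\mathcal L$. Let $r\le H$ be the number of critical layers, and let $m_h=\min_{\ell\in\mathcal L}\mathfrak w_h(\ell)$.

**Definition 3.** *For $\mu\ge1$, a layering $\ell\in\mathcal L$ is* $\mu$-light *if $\mathfrak w_h(\ell)-m_h\le(W-m_h)/\mu$ for every critical layer $h$.*

Every layering of width at most $W/\mu$ is $\mu$-light. The 1-light layerings are exactly the feasible ones.

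**Theorem 1.** *Let (4) be valid for $P$ and define a nonempty proper face. Put*

$$\mu=\min\bigl\{\,1+\lceil\log_2\max(r,1)\rceil,\ \lfloor\log_2(\dim P+3)\rfloor\,\bigr\}.$$

*(a) If (4) defines a facet of $P$, then every essential pair is separated by a tight feasible layering.*

*(b) If every essential pair is separated by a tight $\mu$-light layering, then (4) defines a facet of $P$.*

*In particular, for $r\le1$ the condition in (a) is necessary and sufficient.*

The difficulty in (b) is that a few layerings can separate exponentially many events, so the witnesses may span very little. The next lemma produces the missing layerings.

Let $T$ be a nonempty set of layerings, and let $\widehat T$ be its closure under $\vee$ and $\wedge$. Call two events *$T$-equivalent* if no member of $T$ separates them. Let $U(T)$ be the space of real vectors, indexed by events, that are constant on every equivalence class and zero on the class containing the events $(v,0)$. The indicator vectors of the other classes form a basis of $U(T)$.

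**Lemma 2.** *Let $f_1,\dots,f_r$ be affine functions that are nonnegative on $\widehat T$, with $f_h\le\omega_h$ on $T$. For an integer $\mu\ge1$ let*

$$T^+=\{\ell\in\widehat T: f_h(\ell)\le\mu\,\omega_h\text{ for all }h\}.$$

*Suppose that either (i) $r\le2^{\mu-1}$, or (ii) the linear span of $y(T^+)$ has dimension less than $2^{\mu+1}-2$. Then $y(T^+)$ spans $U(T)$.*

*Proof.* By Lemma 1, $y(\widehat T)\subseteq U(T)$. It suffices to show that every linear function $\lambda=\sum_c\lambda_cy_c$ vanishing on $T^+$ vanishes on $U(T)$.

*Step 1: reduction to joins.* For nonempty $J\subseteq T$ let $\ell_J=\bigvee_{\ell\in J}\ell$. The set of events that are true in precisely the members of $J$ has the indicator vector

$$\prod_{\ell\in J}y(\ell)\prod_{\ell\in T\setminus J}(\mathbf 1-y(\ell)).$$

This expands into a linear combination of vectors $y(\ell_{J'})$ with $J'\supseteq J$. It is therefore enough to prove that $\lambda(\ell_J)=0$ for every nonempty $J$. Suppose not, and choose an inclusion-minimal nonempty set $I=\{\ell_1,\dots,\ell_t\}\subseteq T$ with $\lambda(\ell_I)\ne0$.

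*Step 2: many layerings on which $\lambda$ is nonzero.* Put $g_1=\ell_1$. For $j=2,\dots,t$, let $g_j$ be $g_{j-1}\vee\ell_j$ or $g_{j-1}\wedge\ell_j$, according to independent fair coins.

By Lemma 1 and induction, $y(g_j)$ equals $\pm y(\ell_1)\cdots y(\ell_j)$ plus a linear combination of products over nonempty proper subsets of $\{\ell_1,\dots,\ell_j\}$. Minimality of $I$ now gives

$$\lambda(g_t)=\pm\lambda(\ell_I)\ne0\quad\text{for every outcome.}\tag{5}$$

*Step 3: case (i).* We show that some outcome lies in $T^+$. The halving argument is in the spirit of Spencer's analysis of the tenure game [14].

If $\omega_h=0$, then $f_h$ vanishes on $\widehat T$ by nonnegativity and Lemma 1, and we disregard $h$. Otherwise put $Z_j=f_h(g_j)/\omega_h$. Given $g_{j-1}$, the two equally likely values $Z',Z''$ of $Z_j$ satisfy

$$Z',Z''\ge0,\qquad Z'+Z''\le Z_{j-1}+1.$$

Write $\xi_+=\max(\xi,0)$. We claim that

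$$\mathbb E\,(Z_j-s)_+\le2^{-s}\quad\text{for all integers }s\ge0.\tag{6}$$

For $j=1$ this follows from $Z_1\le1$. Let $j>1$. For $s=0$, induction gives $\mathbb EZ_j\le(\mathbb EZ_{j-1}+1)/2\le1$. For $s\ge1$,

$$(Z'-s)_++(Z''-s)_+\le(Z'+Z''-s)_+\le\bigl(Z_{j-1}-(s-1)\bigr)_+,$$

so $\mathbb E(Z_j-s)_+\le\frac12\cdot2^{-(s-1)}$. This proves (6).

Take $s=\mu-1$ and sum over $h$:

$$\mathbb E\sum_h\Bigl(\frac{f_h(g_t)}{\omega_h}-(\mu-1)\Bigr)_+\le r\,2^{1-\mu}\le1.$$

For some outcome the sum is at most 1, and hence so is each term. Then $g_t\in T^+$, which contradicts (5).

*Step 4: case (ii).* We use the counting argument familiar from null designs [4]. By Lemma 1 and nonnegativity, $f_h(\ell_J)\le|J|\,\omega_h$. Thus $\ell_J\in T^+$ whenever $1\le|J|\le\mu$, and so $t\ge\mu+1$.

For nonempty $A\subseteq I$, let $\Lambda_A$ be the sum of $\lambda_c$ over the events that are true in all members of $A$ and false in all members of $I\setminus A$. For nonempty $J\subseteq I$ we have $\lambda(\ell_J)=\sum_{A\supseteq J}\Lambda_A$. Möbius inversion and minimality of $I$ give $\Lambda_A=\pm\lambda(\ell_I)\ne0$.

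Hence for each $A$ there is such an event $c_A$. The entry $y_{c_A}(\ell_J)$ is 1 if and only if $J\subseteq A$, so the vectors $y(\ell_J)$, $\emptyset\ne J\subseteq I$, are linearly independent. At least $2^{\mu+1}-2$ of them have $|J|\le\mu$. This contradicts (ii). ∎

*Proof of Theorem 1.* A nonempty proper face $\{\sigma=0\}$ is a facet if and only if every affine function vanishing on it is a constant multiple of $\sigma$ on $P$. Since $y_{v,H}=1$, it suffices to consider linear functions.

(a) If no tight feasible layering separates $c$ and $d$, then $y_c-y_d$ vanishes on the facet. So the pair is not essential.

(b) Let $T$ be the set of tight $\mu$-light layerings. The face is nonempty, so the pair $(v,0),(v,H)$ is essential, and hence $T\ne\emptyset$. All members of $\widehat T$ are tight and belong to $\mathcal L$.

Apply Lemma 2 with $f_h=\mathfrak w_h-m_h$ and $\omega_h=(W-m_h)/\mu$, where $h$ ranges over the critical layers. Every member of $T^+$ is tight and feasible. In particular, $y(T^+)$ spans a space of dimension at most $\dim P+1$. The choice of $\mu$ therefore ensures (i) or (ii), and $y(T^+)$ spans $U(T)$.

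Let $\lambda$ be a linear function vanishing on the face. It vanishes on $U(T)$. It is therefore a linear combination of coordinates $y_{v,0}$ and differences $y_c-y_d$ of $T$-equivalent events. The former vanish on $P$. By hypothesis, $T$-equivalent pairs are not essential, so the latter are multiples of $\sigma$ on $P$. Hence $\lambda$ is a multiple of $\sigma$ on $P$. ∎

With one critical layer, a cut that fails the criterion can always be replaced by a cut on at most four nodes with a larger face.

**Corollary 1.** *Let $r\le1$, and let (4) be valid and define a nonempty proper face of $P$. This face is not a facet if and only if it is strictly contained in a proper face defined by a valid inequality*

$$y_c-y_d\le y_b-y_a.\tag{7}$$

*Proof.* Sufficiency is clear. Suppose the face is not a facet. By Theorem 1 there is an essential pair $c,d$ with $y_c=y_d$ on all tight feasible layerings. On the other feasible layerings $\sigma=1$, so there $y_c-y_d$ takes at least two of the values $-1,0,1$. After exchanging $c$ and $d$ if necessary, one of these values is 1.

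Then (7) is valid. It holds with equality on the old face and at a further feasible layering, and it is strict at another. ∎

The hypothesis of Theorem 1(b) can also be met with unit widths and many critical layers.

*Example 2.* Enlarge Example 1 to $s+1$ sources and $s+1$ sinks. Let $H\ge3$ and

$$(2s+1)(1+\lceil\log_2H\rceil)\le W\le s^2.$$

Layers $2,\dots,H-1$ are critical. If $\ell(v)\ge\ell(u)$, the layer of $u$ also holds $s^2$ dummy nodes. So (2) is valid for $\gamma=0$ and $2\le k\le H-1$.

The layerings $B_m$ divide the events into the always true, the always false, and the groups

$$\{(z,m+1):z\text{ a source}\}\cup\{(z,m):z\text{ a sink}\},\qquad1\le m\le H-2.$$

Each event in a group can be changed alone, by raising a source in $B_m$ or lowering a sink in $B_{m+1}$. The result has width at most $2s+1$, and it is tight unless the changed event is $a$ or $b$. Thus (2) defines a facet of $P$.

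## 4 Algorithms and Lower Bounds

### 4.1 Recognizing Facets

The cuts in [8] are found by inspecting layers at fixed offsets from two given nodes. Lemma 2 gives an exact test for the polytope associated with any one such layer, whatever the number of critical layers. The test covers FG inequalities as well.

**Theorem 2.** *Let $F$ be either*

*(a) the set of feasible layerings of an instance with $r\le1$; or*

*(b) for an arbitrary instance, a node $z$ and an integer $\delta$, the set of $\ell\in\mathcal L$ in which layer $\ell(z)+\delta$, if it exists, has width at most $W$.*

*In time polynomial in $H$ and the input size, one can decide whether a given inequality (3) is valid for $\operatorname{conv}F$. If it is, one can also compute in this time the dimensions of its face and of $\operatorname{conv}F$.*

*Proof.* A *cell* is a subset of $\mathcal L$ obtained by prescribing the truth values of some events. Cells are closed under $\vee$ and $\wedge$. Apart from fixed coordinates, the 0/1 vectors of a cell are described by the list defining $\mathcal L$ and by

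$$y_{v,i-1}\le y_{v,i}\quad(v\in V),\qquad y_{u,i}\le y_{v,i-1}\quad((u,v)\in E),$$

for $1\le i\le H$. Optimizing a linear function such as (1) over a cell is therefore a closure problem, solved by one minimum cut [13,11]. In particular, the critical layers can be found in this way.

For a cell $C$ and a layer $h$, let $T=\{\ell\in C:\mathfrak w_h(\ell)\le W\}$. One minimum cut decides whether $T$ is empty. If it is not, apply Lemma 2 with the single function $\mathfrak w_h$, the bound $W$ and $\mu=1$. Here $T^+=T$, so $y(T)$ spans $U(T)$. Two minimum cuts decide whether two events are $T$-equivalent. We thus obtain a basis of the span of $y(T)$ in polynomial time.

The set $F$ is a union of at most $H$ such sets $T$. In case (b) we prescribe $\ell(z)$, and we give nonexistent layers width zero. The members of $F$ that use one or two prescribed placements form such a union too.

Inequality (3) is valid if and only if no member of $F$ uses two placements of $K$. In that case its face is the convex hull of the members that use one placement of $K$. We collect the corresponding bases and compute ranks by Gaussian elimination. Each affine dimension is the rank minus one. ∎

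Part (a) does not extend to a second critical layer unless $\mathcal P=\mathcal{NP}$.

**Theorem 3.** *Deciding whether a valid RO inequality defines a facet of $P$ is $\mathcal{NP}$-hard for widths encoded in binary, even if $H=3$ and $r\le2$.*

*Proof.* We reduce from Partition. Given positive integers $\alpha_1,\dots,\alpha_n$ with sum $2A$, where $A$ is an integer, put $W=A+\frac12$. Take nodes $q_i$ of width $\alpha_i$, and nodes $p,u,v,z$ of width $\frac18$. Add edges $(p,q_i)$ and $(u,z)$ of width 0, and an edge $(v,z)$ of width $W+1$. Layer 3 can contain only $p,u,v$, so it is not critical.

In a feasible layering the edge $(v,z)$ has no dummy node. Hence $(\ell(u),\ell(v),\ell(z))$ is $(2,2,1)$, $(3,2,1)$ or $(3,3,2)$. These three choices form a triangle, and the RO inequality $x_{u2}+x_{v3}\le1$ defines one of its sides.

The nodes $q_i$ must be split between layers 1 and 2 into parts of width $A$ each, and then $p$ lies in layer 3. Any such split is compatible with all three choices above. Thus $P$ is the product of the triangle with the convex hull of the splits. The inequality is always valid, and it defines a facet exactly when a split exists. ∎

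### 4.2 The Size of the Factor $\mu$

**Theorem 4.** *For every $t\ge3$ there is an instance with*

$$W=t-\tfrac12,\qquad H\le2(2t)^t,\qquad\dim P\le2^t,$$

*and a valid RO inequality with the following properties. It defines a nonempty proper face of $P$, and every essential pair is separated by a tight layering of width at most $\frac52$, but the face is not a facet.*

*Proof.* Let $[t]=\{1,\dots,t\}$. A *cube edge in direction $j$* is a pair $(p,p\setminus\{j\})$ with $j\in p\subseteq[t]$. An *up-set* is a family $Y$ of subsets of $[t]$ closed under supersets. It *cuts* a cube edge $(p,q)$ if $p\in Y$ and $q\notin Y$. Put

$$\chi(Y)=\sum_{p\in Y}(-1)^{|p|}.$$

For a map $\beta:[t]\to[t]$ and a set $S\subseteq[t]$, define

$$p_j=\{i\in S:\beta(i)<\beta(j)\}\cup\{i:\beta(i)=\beta(j)\}.$$

We call the set of $t$ cube edges $(p_j,p_j\setminus\{j\})$, $j\in[t]$, a *test*. There are at most $(2t)^t$ tests.

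*Step 1: an up-set $Y$ with $\chi(Y)\ne0$ cuts all edges of some test.* Start with $R=[t]$ and $S=\emptyset$. We maintain disjoint sets $R,S$ for which

$$Y'=\{p\subseteq R:S\cup p\in Y\}$$

has nonzero alternating sum.

While $R\ne\emptyset$, the up-set $Y'$ is neither empty nor the whole power set of $R$. It therefore has a minimal member $M\ne\emptyset$. For every $j\in M$, the family $Y$ cuts the edge in direction $j$ with upper end $S\cup M$. Give all elements of $M$ the next value of $\beta$.

Split the alternating sum of $Y'$ according to $p\cap M$. For some $S'\subseteq M$ the part with $p\cap M=S'$ is nonzero. Replace $S$ by $S\cup S'$ and $R$ by $R\setminus M$. This preserves the invariant. When $R$ is empty, $\beta$ and $S$ define the required test.

*Step 2: the instance.* Let $e^*=([t],[t]\setminus\{1\})$. List all tests that do not contain $e^*$, and also all sets consisting of one cube edge. Number this list as $C_2,\dots,C_{H-1}$. Then

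$$H\le(2t)^t+t2^{t-1}+2\le2(2t)^t.$$

For each $p\subseteq[t]$ create a directed path $p^{H-1}\to\dots\to p^1$, called a *column*. Its nodes have width $2^{-t-1}$ and its edges have width $t$. For each $(p,q)\in C_h$ add an edge $(p^h,q^{h-1})$ of width 1.

In a feasible layering no column edge has a dummy node. So each column is either *down*, with $\ell(p^i)=i$ for all $i$, or *up*, with $\ell(p^i)=i+1$ for all $i$. Let $Y$ be the family of up columns. The vector $y(\ell)$ is an affine function of the indicator of $Y$, so $\dim P\le2^t$.

Every cube edge occurs in the list, so the added edges all point downwards exactly when $Y$ is an up-set. The edge $(p^h,q^{h-1})$ has a dummy node exactly when $Y$ cuts $(p,q)$, and that node lies in layer $h$. Real nodes contribute at most $\frac12$ to any layer. Hence the feasible layerings correspond to the up-sets that cut at most $t-1$ edges of every $C_h$.

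Each $C_h$ has at most one edge in each direction. An up-set whose membership depends on at most two elements of $[t]$ therefore gives a layering of width at most $\frac52\le W$.

Let $u$ and $v$ be the lowest nodes of the columns $[t]$ and $[t]\setminus\{1\}$. They are independent. The RO inequality $x_{u1}+x_{v2}\le1$ is valid, and it is tight exactly when $Y$ does not cut $e^*$.

*Step 3: separation.* On feasible layerings, every event is either constant or says that a certain column is down. The empty and the full up-set are tight. They separate the two kinds of constant events from each other and from all column events.

Consider events of columns $p\ne q$ that are not the two ends of $e^*$. If $p$ and $q$ differ in an element $j\ne1$, use the up-set of all sets containing $j$. Otherwise they differ only in the element 1, and both omit some $j\ne1$. In that case use the up-set of all sets meeting $\{1,j\}$. Either choice separates the two events, contains both ends of $e^*$, and has width at most $\frac52$.

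Every remaining pair of events has difference $0$ or $\pm\sigma$ on $P$, and is not essential.

*Step 4: the face is not a facet.* Suppose $Y$ is tight and $\chi(Y)\ne0$. The test found in Step 1 does not contain $e^*$, so it is on the list and $Y$ is infeasible. Thus $\chi$, which is a linear function of $x$, vanishes on the face.

The up-sets $\{p:1\in p\}$ and $\{[t]\}$ are both feasible. For the second, note that the only edge it cuts in direction 1 is $e^*$. Both have $\sigma=1$, but $\chi$ is 0 on the first and $\pm1$ on the second. So $\chi$ is not a multiple of $\sigma$ on $P$. ∎

In these instances Theorem 1(b) would fail with the factor $(2t-1)/5$. Both $H$ and $\dim P$ grow with $t$, the latter because the $t$ up-sets $\{p:j\in p\}$ are feasible and affinely independent. Consequently $\mu$ cannot be replaced by a function of order $o(\log\dim P)$, nor by one of order $o(\log H/\log\log H)$.

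## 5 Conclusions

We have given a facet criterion for RO inequalities on the polytope of complete layerings. With at most one critical layer it is exact, facets can be recognized by minimum cuts, and an RO cut whose nonempty proper face is not a facet yields a cut on at most four nodes with a larger face. With more critical layers, our necessary and sufficient conditions differ by a logarithmic factor in the width, which Theorem 4 shows cannot be made constant.

In terms of the height alone, the best factor lies between $\Omega(\log H/\log\log H)$ and $1+\lceil\log_2H\rceil$, and we leave its exact order open. We have not carried out computational experiments. It would be useful to learn how much the inequalities (7) help within a branch-and-cut algorithm.
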